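# The Price of Scale Invariance in Lagrangian Constrained Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A dual optimizer is scale invariant if rescaling the constraints leaves the primal iterates unchanged. AdaMult relies on this property to replace per-task tuning with one default. We determine its worst-case cost, in exact arithmetic and with the number $m$ of constraints unrestricted.

Consider projecting onto linear equality constraints with unit-norm gradients, a bounded Jacobian, a bounded solution, and initial violations at least $1/K$. Dual gradient ascent meets any fixed feasibility tolerance in $O(1)$ steps. Every deterministic scale-invariant method needs $\Omega((K/\log K)^{2/3})$ steps, whatever its memory and its primal optimizer, and $O(K^{2/3})$ steps suffice. For randomized dual optimizers paired with primal gradient descent, the cost is $\Theta(\log\log K)$. When the primal instead solves a linear program exactly, the cost lies between $\Omega(K)$ and $O(K\log m)$ with or without randomization, against $O(\log m)$ when the units are known.

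## 1 Introduction

The dual step size of a Lagrangian method has to match the units of the constraints. AdaMult (Anonymous, 2027) avoids this choice by dividing each constraint by a running estimate of its size. Its Proposition 4 shows that the resulting primal iterates do not depend on the units, and its default matches tuned baselines on six tasks. Its authors identify two remaining obstacles to a universal default: unknown curvature and unknown objective scale.

We ask how far this guarantee can be improved. With both obstacles removed, can a scale-invariant method always keep up with gradient ascent run in good units?

It cannot, even for the objective $\frac12\|\theta\|^2$ and linear constraints. At initialization, a scale-invariant method cannot distinguish a badly violated constraint from a nearly satisfied one. The multiplier that repairs the first is far too large for the second. Telling them apart takes steps, and Table 1 shows how many.

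| | Projection, gradient steps (§3) | Linear program, exact solves (§4) |
|---|---|---|
| Units known | $O(1)$ | $O(\log m)$ |
| Invariant, deterministic | $\Omega((K/\log K)^{2/3})$, $O(K^{2/3})$ | $\Omega(K)$, $O(K\log m)$ |
| Invariant, randomized | $\Theta(\log\log K)$ | $\Omega(K)$, $O(K\log m)$ |

Table 1: **Worst-case steps to a fixed tolerance $\varepsilon\le1/2$.** Initial violations are at least $1/K$. Randomized methods must succeed with probability $2/3$. The first row is classical.

**Contributions.**

1. For every deterministic scale-invariant method, we construct a projection problem on which one violated constraint does not move for $\Omega((K/\log K)^{2/3})$ steps. A single step of gradient ascent nearly solves the same problem. The exponent $2/3$ is optimal (Propositions 1 and 2 in §3.1).
2. With primal gradient descent on these problems, a randomized dual optimizer needs only $O(\log\log K)$ steps, and this order is optimal (Propositions 3 and 4 in §3.2).
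3. The AdaMult paper leaves inner primal solves as future work. For linear programs we give a scale-invariant dual optimizer, and prove that its linear dependence on $K$ is unavoidable even with randomization (Propositions 5 and 6 in §4).

**Related work.** Invariance to one common scale costs only a constant in online learning on bounded domains (Orabona and Pál, 2016). Lower bounds for tuning-free methods are known under adversarial losses (Mhammedi and Koolen, 2020) and gradient noise (Carmon and Hinder, 2024; Khaled and Jin, 2024). Our problems are fixed and noiseless, with one unknown scale per constraint.

Closest to Proposition 1, Kornowski and Shamir (2024) show that deterministic linear separation at margin $\gamma$ takes $\tilde\Omega(\gamma^{-2/3})$ matrix–vector products. Karmarkar et al. (2026) match that exponent, and Wu and Fang (2026) prove randomized lower bounds for the associated games. These results concern problems that are hard for every method. We need a problem that one gradient step solves after rescaling, which requires hiding a single row while controlling the norms and correlations of all others. We borrow from Kornowski and Shamir the device of adding rank-one terms orthogonal to past queries, a form of resisting oracle (Nemirovsky, 1992).

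Our randomized optimizer combines the square-root scaling of Ruiz (2001) with the random probes of Bradley and Murray (2011); see also Diamond and Boyd (2016). Our contribution there is the dimension-free $\log\log K$ analysis and its matching lower bound. Klein and Young (2015) prove width-dependent lower bounds for Lagrangian relaxation. In §4 the width is one, and the difficulty comes only from the units.

## 2 Background

We study

$$\min_{\theta}\ \tfrac12\|\theta\|^2\quad\text{s.t.}\quad h(\theta)=B\theta-b=0,\tag{1}$$

started at $\theta_1=0$, with solution $\theta^\star$ and Lagrangian $\mathcal L=\frac12\|\theta\|^2+\mu^\top h(\theta)$. Norms are Euclidean or spectral. For $K\ge4$, the class $\mathcal P(K)$ contains the problems, of any dimensions, in which $B$ has linearly independent rows of unit norm and

$$\|B\|\le4,\qquad\|\theta^\star\|\le2,\qquad b_j\ge1/K\ \text{ for all }j.$$

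Every such solution is regular in the sense of the AdaMult paper, since LICQ and second-order sufficiency hold. Also $\|b\|=\|B\theta^\star\|\le8$. The goal is $\|h(\theta)\|\le\varepsilon$. This criterion is geometric, because $|h_j(\theta)|$ is the distance from $\theta$ to the $j$-th constraint hyperplane.

**Methods.** At step $t$, a *primal–dual method* receives $h(\theta_t)$, chooses $\mu_{t+1}$, receives $\nabla_\theta\mathcal L(\theta_t,\mu_{t+1})$, and chooses $\theta_{t+1}$. Both choices may depend arbitrarily on the history. A *dual optimizer* sees only the constraint values and chooses only the multipliers. In §3 it is paired with $\theta_{t+1}=\theta_t-\eta_\theta\nabla_\theta\mathcal L$, for a known $\eta_\theta>0$.

A method is *scale invariant* if replacing each $h_j$ by $\gamma_jh_j$, with $\gamma_j>0$, leaves the law of its primal iterates unchanged. AdaMult with its absolute floor set to zero is scale invariant on $\mathcal P(K)$ under any deterministic primal optimizer (Anonymous, 2027, Proposition 4).

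In the units of Eq. (1), one configuration of gradient ascent serves the whole class.

**Lemma 1** (Known units). *On $\mathcal P(K)$, the update $\mu_{t+1}=\mu_t+h(\theta_t)/16$, with $\mu_1=0$ and $\eta_\theta=1$, gives $\|h(\theta_{t+1})\|^2\le12/t$.*

*Proof.* Here $\theta_{t+1}=-B^\top\mu_{t+1}$, so $h(\theta_{t+1})=-B(I-B^\top B/16)^t\theta^\star$. Its squared norm is at most $4\max_{x\ge0}xe^{-xt/8}\le12/t$. □

**What an invariant method sees.** Dividing each constraint by its initial violation gives

$$\bar h(\theta)=A\theta-\mathbf 1,\qquad A=\operatorname{diag}(d)B,\qquad d_j=1/b_j\in[1/8,K].\tag{2}$$

A scale-invariant method behaves identically on $h$ and $\bar h$. Conversely, any method becomes scale invariant if we divide its inputs and its output multipliers by the initial violations. We therefore work with $\bar h$, whose row norms $d_j$ are unknown.

Under gradient descent, $\theta_t=A^\top v_t$ with $v_{t+1}=(1-\eta_\theta)v_t-\eta_\theta\mu_{t+1}$. A dual optimizer can thus choose any $v_{t+1}$, and it then observes $Wv_{t+1}-\mathbf 1$, where $W=AA^\top$. One step is exactly one product with $W$.

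## 3 The Price of Scale Invariance

### 3.1 Deterministic Methods

**Proposition 1** (Deterministic lower bound). *Let $T,m\ge1$ be integers with $m>T\log_2(8m)$, let $\delta\in(0,1]$, and put $K=21m\sqrt T/\delta$. For every deterministic scale-invariant primal–dual method, there are a problem in $\mathcal P(K)$, with $m$ constraints in $\mathbb R^{2m}$, and an index $s$ such that:*

*(a) the method has $h_s(\theta_t)=-1$ and $\|\theta_t-\theta^\star\|\ge1$ for all $t\le T+1$;*

*(b) gradient descent–ascent from $\mu_1=0$, with both step sizes equal to one, has $\|\theta_2-\theta^\star\|\le\delta$.*

*Proof.* See Appendix A.1.

The choice $m=\lceil4T\log_2(4T)\rceil$ is admissible. For fixed $\delta$ it gives $K=O(T^{3/2}\log T)$, and hence the bound $\Omega((K/\log K)^{2/3})$. With 50,000 constraints, the most in any AdaMult task, one may take $T=2{,}600$, $\delta=0.1$ and $K<10^9$.

The proposition covers every configuration of AdaMult with zero absolute floor, including with Adam on the primal. It also covers methods that couple the constraints or coordinate the two optimizers.

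**Why not give up exact invariance?** The proof uses invariance only to pass from $h$ to $\bar h$. Any deterministic method therefore stalls when its hard problem is presented in the units of Eq. (2). This includes AdaMult with a positive floor. It also includes a deterministic hyperparameter search, if $T$ counts the steps of all trials.

**Proposition 2** (The exponent is optimal). *For $K\ge4$ and $\varepsilon\in(0,1/2]$, there is a deterministic scale-invariant dual optimizer that, on every problem in $\mathcal P(K)$, stops at a point with $\|h\|\le\varepsilon$ after $O(K^{2/3}\varepsilon^{-4})$ steps. Proof.* See Appendix A.2.

For primal–dual methods, this exponent can also be obtained from Karmarkar et al. (2026), with logarithmic factors and a better dependence on $\varepsilon$. Our direct argument uses only the dual side.

### 3.2 Randomized Dual Optimizers

The construction behind Proposition 1 anticipates the multipliers and arranges for most constraints not to respond to them. Random probes prevent this. With products of vectors taken entrywise, the following routine estimates $1/d$.

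> **Algorithm 1** (Scale estimation). Set $\sigma=\mathbf 1/K$. Repeat $\lceil\log_2\log_2K\rceil$ times:
> 1. Draw independent $\xi^1,\xi^2,\xi^3\sim\mathcal N(0,I)$, and spend three steps to obtain $y^k=\sigma\cdot W(\sigma\cdot\xi^k)$.
> 2. For every $j$, set $\sigma_j\leftarrow\sigma_j\big/\big(\sum_{k=1}^3(y_j^k)^2\big)^{1/4}$.

**Proposition 3** (Randomized upper bound). *For $K\ge4$ and $\varepsilon\in(0,1/2]$, there is a randomized scale-invariant dual optimizer that, on every problem in $\mathcal P(K)$, stops after $O(\varepsilon^{-2}\log\log K)$ steps and has $\|h\|\le\varepsilon$ with probability at least $2/3$. Proof.* See Appendix A.3.

Some dependence on $K$ is necessary, even when the constraint gradients are almost orthonormal.

**Proposition 4** (Randomized lower bound). *Let $T\ge1$, $m=(10T)^{T+1}$ and $K=m^{6\cdot2^{T+1}}$. For every randomized scale-invariant dual optimizer paired with gradient descent, there is a problem in $\mathcal P(K)$ with $\|BB^\top-I\|\le1/m$ on which*

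$$\Pr\Big[\min_{t\le T+1}\|h(\theta_t)\|\le\tfrac12\Big]\le0.3.$$

*On this problem, one step of gradient descent–ascent with unit step sizes and $\mu_1=0$ gives $\|h(\theta_2)\|\le2/m$. Proof.* See Appendix A.4.

Since $\log_2\log_2K=T+O(\log T)$, at least $(1-o(1))\log_2\log_2K$ steps are necessary.

## 4 Exact Primal Solves

Algorithm 1 uses the fact that the primal responds linearly to the multipliers. This fails when the primal solves a linear program, as in reductions approaches to fair classification (Agarwal et al., 2018).

Let $\mathcal Q(K)$ contain the feasible problems $g(\theta)\le0$ over a polytope $\Theta$, with zero objective and $m$ affine constraints satisfying

$$\max_\Theta|g_j|=1,\qquad|g_j(\theta_1)|\ge1/K.$$

At each step the dual optimizer chooses $\lambda\ge0$, and the primal returns the first vertex, in a fixed order, that minimizes $\lambda^\top g$. The goal is a convex combination $\bar\theta$ of the iterates with $\max_jg_j(\bar\theta)\le\varepsilon$. In these units, multiplicative weights needs $O(\varepsilon^{-2}\log m)$ solves (Arora et al., 2012).

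**Proposition 5** (Lower bound under exact solves). *For every integer $K\ge3$, every $T\ge1$, and every randomized scale-invariant dual optimizer, there is a problem in $\mathcal Q(K)$ with $m=K$ and the following property. With probability at least $1-T/K$, one constraint equals $1$ at all of $\theta_1,\dots,\theta_{T+1}$. A single solve with $\lambda=\mathbf 1$ returns a feasible point. Proof.* See Appendix A.5.

The upper bound uses two ingredients of AdaMult: exponential multipliers and a running peak.

**Proposition 6** (Upper bound under exact solves). *For $\varepsilon\in(0,1/2]$, there is a deterministic scale-invariant dual optimizer that reaches tolerance $\varepsilon$ on $\mathcal Q(K)$ in $O(K\varepsilon^{-3}\log(m/\varepsilon))$ solves, without knowing $K$. Proof.* See Appendix A.5.

## 5 Conclusion

AdaMult's invariance guarantee cannot be strengthened into a guarantee of matching gradient ascent in good units, even with known curvature and objective scale. For deterministic methods on projection problems the loss is polynomial in $K$, with exponent $2/3$. Random probes reduce it to $\log\log K$ there, while under exact solves of linear programs it is linear regardless.

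These are worst-case bounds in exact arithmetic, and they are consistent with AdaMult's empirical results. Two questions remain open: the factor $(\log K)^{2/3}$ between Propositions 1 and 2, and whether random probes keep their advantage for nonlinear constraints observed on minibatches.

## A Proofs

### A.1 Deterministic Lower Bound (Proposition 1)

**Proof idea.** We build $A$ while the method runs. Rows that are still zero are *hidden*, and any of them could become the violated constraint $s$. Each multiplier is answered using large entries in the *revealed* rows. A budget matrix keeps these rows from becoming too correlated, one potential keeps the solution bounded, and another shows that $O(\log m)$ rows are revealed per step on average. The last count resembles the determinant argument for online row sampling (Cohen et al., 2016).

**State.** We maintain a subspace $V\subseteq\mathbb R^m$, a partition of the indices into revealed $R$ and hidden $H$, a matrix $Z$ with $m$ rows, and a vector $c$ with one entry per column of $Z$. Write $P_R,P_H$ for the coordinate projectors and $\dagger$ for the pseudoinverse, and set

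$$M=P_R-ZZ^\top,\qquad r=\mathbf 1-Zc,\qquad J=\|c\|^2+4\,r^\top M^\dagger r.$$

Initially $V=\{0\}$, $R=\emptyset$, $Z$ has no columns, and $J=0$. We keep three invariants:

- **(I1)** The columns of $Z$ vanish on $H$, and $M$ is positive definite on vectors supported on $R$.
- **(I2)** $r\perp V$.
- **(I3)** $v_j^2\le6\,v^\top Mv$ for all $v\in V$ and $j\in H$.

By (I1), $r_j=1$ on $H$. By (I1) and (I3), $M$ is positive definite on $V$.

**Lemma 2** (Adding a column). *Assume (I1) and (I2). Let $y^\top My=1$, $My\perp V$, $\beta\in\mathbb R$ and $\alpha=r^\top P_Ry$. Append $z=My/\sqrt2$ to $Z$ and $\sqrt2(\alpha+\beta)$ to $c$. Then $M'=M-zz^\top\succeq M/2$, $M'$ agrees with $M$ on $V$, (I1) and (I2) persist, and $J$ grows by at most $12\beta^2$.*

*Proof.* Cauchy–Schwarz gives $zz^\top\preceq M/2$. Moreover, $z$ is supported on $R$ and orthogonal to $V$. This proves every claim but the last.

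By (I1), we can write $P_Rr=M(x+\alpha y)$ with $x^\top My=0$. Then $r^\top M^\dagger r=x^\top Mx+\alpha^2$. The new residual is $r'=r-(\alpha+\beta)My$. Since $M'x=Mx$ and $M'y=My/2$,

$$P_Rr'=M'(x-2\beta y),\qquad r'^\top M'^\dagger r'=x^\top Mx+2\beta^2.$$

So $J$ changes by $2(\alpha+\beta)^2-4\alpha^2+8\beta^2\le12\beta^2$. □

**Lemma 3** (Revealing a row). *Any $j\in H$ can be moved to $R$ while appending one column $z\perp V$ with $z_j^2\ge1/14$. The invariants persist, $J$ grows by at most $4$, and*

$$M'=M+e_je_j^\top-zz^\top\succeq\tfrac12(M+e_je_j^\top).$$

*Proof.* Choose $x\in V$ with $x^\top Mv=v_j$ for all $v\in V$. Put $\ell=x^\top Mx=x_j$. By (I3), $\ell^2\le6\ell$, so $\ell\le6$. Define $y=(e_j-P_Rx)/\sqrt{1+\ell}$, using the current $R$.

Now move $j$ to $R$. This replaces $M$ by $M^+=M+e_je_j^\top$, preserves the invariants, and adds $4r_j^2=4$ to $J$. We have

$$y^\top M^+y=1,\qquad M^+y=\frac{e_j-Mx}{\sqrt{1+\ell}}\perp V.$$

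Apply Lemma 2 with $\beta=0$. The new column has $z_j^2=1/(2+2\ell)\ge1/14$. Invariant (I3) persists because $M'$ agrees with $M^+$ on $V$. □

**Absorbing a multiplier.** Given $\mu\notin V$, put $V'=V+\mathbb R\mu$ and perform three stages. Throughout, $M$ and $H$ denote current values.

1. Take $q\in\mu+V$ with $Mq\perp V$. Reveal a hidden index maximizing $|q_j|$.
2. While some $j\in H$ and $v\in V'$ satisfy $v_j^2>3\,v^\top Mv$, reveal $j$.
3. Take $y\in V'$ with $My\perp V$ and $y^\top My=1$. Apply Lemma 2 with $\beta=\sum_{j\in H}y_j$. Then replace $V$ by $V'$.

**Lemma 4** (Few rows are revealed). *If $m>T\log_2(8m)$, any $T$ adaptively chosen multipliers can be absorbed, and $H$ stays nonempty. Each absorption preserves the invariants and appends only columns orthogonal to the old $V$. Its third stage increases $J$ by at most $36m^2$.*

*Proof.* Let $G=I-ZZ^\top=M+P_H$. This matrix is positive definite and only decreases during the construction. For a subspace $X$, define

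$$\Phi(X)=\frac{\det(M|_X)}{\det(G|_X)}\le1,\qquad\Phi(\{0\})=1.$$

Here both quadratic forms are written in the same basis of $X$, and the ratio does not depend on that basis. A rank-one decrease that leaves at least half of a positive definite form multiplies its determinant by at least $1/2$.

*Stage 1.* Use an $M$-orthonormal basis of $V$, followed by $q$, and put $a=q^\top Mq$. In this basis $M|_{V'}=\operatorname{diag}(I,a)$. Adding $e_je_j^\top$ adds the outer product of a vector $(p,q_j)$, so the determinant becomes

$$a(1+\|p\|^2)+q_j^2\ \ge\ a+q_j^2\ \ge\ q^\top Gq/m\ >\ 0.$$

Also $\det(G|_{V'})\le\det(G|_V)\,q^\top Gq$. After the reveal, $\Phi(V')$ is therefore at least $1/(2m)$ times the previous value of $\Phi(V)$. In particular, $M$ is positive definite on $V'$ from now on, so the vector $y$ of stage 3 exists.

*Stage 2.* Adding $e_je_j^\top$ multiplies $\det(M|_{V'})$ by $1+\max_{0\ne v\in V'}v_j^2/(v^\top Mv)>4$. The new column at worst halves it. Each reveal thus at least doubles $\Phi(V')$.

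*Stage 3.* This at worst halves $\Phi(V')$. The stopping rule of stage 2 gives $\beta^2\le3m^2$, so $J$ grows by at most $36m^2$. The same rule and $M'\succeq M/2$ give (I3) on $V'$. Finally $r^\top y=\alpha+\beta$, so $r'^\top y=0$, which gives (I2) on $V'$.

*Counting.* Consider any moment after stage 1 of absorption $t\le T$, and let $n$ be the number of stage-2 reveals so far. Then $2^n(4m)^{-t}\le1$. Hence $|R|=t+n\le t\log_2(8m)<m$, and a hidden index is always available. □

***Proof of Proposition 1.*** The hypothesis implies $m\ge6$ and $T<m/5$.

*Answers.* We run the method on $\bar h$. Whenever a column $z_k$ is appended, choose a unit vector $u_k\in\mathbb R^{2m}$ orthogonal to the earlier $u_i$ and to all iterates chosen so far. Let $U$ have columns $u_k$, and put $L=20m\sqrt T/\delta$.

At step $t\le T$, report $LZU^\top\theta_t-\mathbf 1$. On receiving $\mu_{t+1}$, absorb it unless it already lies in $V$. Then report the gradient $\theta_t+LUZ^\top\mu_{t+1}$.

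Once $\theta_{T+1}$ is chosen, pick $s\in H$ and reveal every other hidden index by Lemma 3. Choose one more unit vector $u_\star$ by the same rule, and define

$$A=LZU^\top+ru_\star^\top.$$

There are at most $m+T$ unit vectors and $T$ nonzero iterates, so dimension $2m$ suffices.

*Consistency.* Consider a rank-one term added after some answer. Its right factor is orthogonal to all earlier iterates. Its left factor is orthogonal to all previously answered multipliers, by Lemmas 3 and 4 and by (I2). So every answer agrees with the final $A$.

Row $s$ of $A$ is $u_\star^\top$. Therefore $\bar h_s(\theta_t)=-1$ for all $t\le T+1$.

*Membership in $\mathcal P(K)$.* We have $J\le4m+36m^2T\le40m^2T$. Since $M\preceq P_R$, this gives

$$\|c\|^2\le\delta^2L^2/10,\qquad\|P_Rr\|^2\le r^\top M^\dagger r\le L^2/40.$$

As $ZZ^\top\preceq I$, the submatrix $A_R$ of rows in $R$ has $\|A_R\|^2\le41L^2/40$. Let $d_j$ be the row norms of $A$. Then $d_s=1$, and Lemma 3 gives $L/\sqrt{14}\le d_j\le\|A_R\|\le K$ for $j\ne s$.

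Set $B=\operatorname{diag}(d)^{-1}A$ and $b_j=1/d_j\ge1/K$. Then

$$\|B\|^2\le1+14\cdot\tfrac{41}{40}<16.$$

In order of creation, the columns from Lemma 3 form a triangular matrix on $R$ with nonzero diagonal. Together with $r_s=1$, this shows that $A$ has full row rank.

The point $Uc/L+u_\star$ is feasible, because $Zc+r=\mathbf 1$. Hence $\|\theta^\star\|^2\le1+\delta^2/10<4$.

*Part (a).* By invariance, the method has the same iterates on $h=B\theta-b$ as on $\bar h$, and $h_s=\bar h_s$. The distance bound follows from $u_\star^\top\theta_t=0$ and $u_\star^\top\theta^\star=1$.

*Part (b).* We have $\|\theta^\star-u_\star\|^2=\|\theta^\star\|^2-1\le\delta^2/10$. One step of gradient descent–ascent gives $\theta_2=B^\top b=u_\star+B_R^\top b_R$. The last term has norm at most $4\sqrt{14m}/L\le\delta/2$. Hence $\|\theta_2-\theta^\star\|\le\delta$. □

### A.2 Deterministic Upper Bound (Proposition 2)

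**Proof idea.** We solve a penalized problem with cautious weights, measure the few constraints that remain violated, and repeat. This tradeoff is in the spirit of width reduction (Christiano et al., 2011).

***Proof of Proposition 2.*** Put $\tau=\varepsilon/23$ and $\Lambda=K^{4/3}/\tau^2$. Querying $v=e_j$ measures $W_{jj}=d_j^2$ in one step. Let $S_k$ be the set of measured indices, with $S_0=\emptyset$. Define

$$F_k(\theta)=\|\theta\|^2+\Lambda\sum_j\omega_j^2\,\bar h_j(\theta)^2,\qquad\omega_j=\begin{cases}1/d_j,&j\in S_k,\\1/K,&j\notin S_k.\end{cases}$$

Its minimum satisfies $0\le F_k^\star\le\|\theta^\star\|^2\le4$, so its minimizer $x_k^\star$ has norm at most $2$.

Round $k$ computes $x_k$ with $F_k(x_k)\le F_k^\star+\tau^2$. It then forms $S_{k+1}$ by measuring every $j\notin S_k$ with $|\bar h_j(x_k)|>\tau$. We stop at $x_{k+1}$ as soon as $\|x_{k+1}-x_k\|\le3\tau$.

*Cost of a round.* For a convex function with $\ell$-Lipschitz gradient and minimizer $x^\star$, $n$ accelerated gradient steps from zero leave a gap of at most $2\ell\|x^\star\|^2/n^2$ (Beck and Teboulle, 2009, Theorem 4.4). The iterates are known linear combinations of the gradients. Since $\omega_jd_j\le1$, we may take $\ell=2+32\Lambda$. Moreover,

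$$\nabla F_k(A^\top v)=2A^\top\big(v+\Lambda\,\omega^2\cdot(Wv-\mathbf 1)\big).$$

The dual optimizer can therefore run this method on $v$, at one step per gradient, and it finds $x_k$ in $O(K^{2/3}/\tau^2)$ steps. It can also test the stopping rule, because $\|A^\top v\|^2=v^\top Wv$. Since $F_k(x_k)\le5$, the round measures at most $5K^2/(\Lambda\tau^2)=5K^{2/3}$ indices.

*Number of rounds.* We have $F_{k+1}\ge F_k$ pointwise. Strong convexity gives

$$\|x_k-x_k^\star\|\le\tau,\qquad F_{k+1}^\star\ge F_k^\star+\|x_{k+1}^\star-x_k^\star\|^2.$$

Each failed stopping test thus raises $F_k^\star$ by more than $\tau^2$. This happens at most $4/\tau^2$ times.

*Accuracy.* On $S_{k+1}$, the vector $h(x_{k+1})$ has norm at most $\sqrt{5/\Lambda}\le3\tau$. Off $S_{k+1}$, we have $|h_j(x_k)|\le\tau b_j$. So the remaining part of $h(x_{k+1})$ has norm at most $\tau\|b\|+3\tau\|B\|\le20\tau$. The total is at most $23\tau=\varepsilon$. □

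### A.3 Randomized Upper Bound (Proposition 3)

**Lemma 5** (Moments of the estimate). *The output of Algorithm 1 satisfies $\mathbb E(\sigma_jd_j)^4\le1$ and $\mathbb E(\sigma_jd_j)^{-1}\le18$ for every $j$.*

*Proof.* Put $u=\sigma\cdot d$ and $C=BB^\top$. Then $C_{jj}=1$ and $\sum_iC_{ij}^2\le16$. Initially $1/(8K)\le u_j\le1$.

Given $u$, the three numbers $y_j^k$ are independent centered Gaussians with standard deviation $u_jw_j$, where $w_j^2=\sum_iC_{ij}^2u_i^2\ge u_j^2$. The update is therefore

$$u_j'=\sqrt{u_j/(w_j\chi_j)},$$

where, conditionally on $u$, $\chi_j^2$ is chi-squared with three degrees of freedom.

It follows that $\mathbb Eu_j'^4\le\mathbb E\chi_j^{-2}=1$. In every round we then have $\mathbb Eu_i^2\le1$ for all $i$, and so $\mathbb Ew_j\le4$. By Cauchy–Schwarz,

$$\mathbb E[1/u_j']\le3^{1/4}\sqrt{\mathbb Ew_j\;\mathbb E[1/u_j]}\le3\sqrt{\mathbb E[1/u_j]}.$$

After $n$ rounds, $\mathbb E[1/u_j]\le9K^{2^{-n}}$. This is at most $18$ once $n\ge\log_2\log_2K$. □

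***Proof of Proposition 3.*** At the current point $\theta=A^\top v$, run Algorithm 1 afresh and put $p=\sigma^2\cdot\bar h(\theta)$. If $p\ne0$, update

$$v\leftarrow v-\frac{p^\top\bar h(\theta)}{p^\top Wp}\,p.$$

Otherwise $\theta$ is feasible and we keep it. One iteration takes $O(\log\log K)$ steps.

The update is exact line search for $\|\theta-\theta^\star\|^2$ along $A^\top p=B^\top(u^2\cdot h)$, where $h=h(\theta)$. Put $\pi_j=h_j^2/\|h\|^2$, $X=\sum_j\pi_j/u_j$ and $Y=\sum_j\pi_ju_j^4$. Jensen's inequality gives $\sum_j\pi_ju_j^2\ge X^{-2}$, so the squared distance falls by

$$\frac{(\sum_ju_j^2h_j^2)^2}{\|B^\top(u^2\cdot h)\|^2}\ge\frac{\|h\|^2}{16X^4Y}.$$

The function $X^{-4}Y^{-1}$ is convex on the positive quadrant. By Lemma 5, the expected decrease given $\theta$ is at least $\|h\|^2/(16\cdot18^4)$.

The initial squared distance is at most $4$. A uniformly chosen point among the first $N$ iterations thus has $\mathbb E\|h\|^2\le64\cdot18^4/N$. Take $N=\lceil192\cdot18^4/\varepsilon^2\rceil$, return to that point, and apply Markov's inequality. □

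### A.4 Randomized Lower Bound (Proposition 4)

**Proof idea.** We hide $s$ inside nested random sets whose scales are doubly exponentially separated. One product with $W$ then removes at most one level, except with small probability. Reducing to a smaller random matrix after each query is an idea used for Wishart matrices by Braverman et al. (2020).

**The distribution.** Let $n=10T$, so that $m=n^{T+1}\ge100$. Define

$$D_0=1,\qquad\nu_k=m^4D_{k-1},\qquad D_k=m^4\nu_k^2=m^{12(2^k-1)}.$$

Let $W^{(0)}=[1]$, and call its only index *special*. For $1\le k\le T+1$, build a symmetric matrix $W^{(k)}$ of order $n^k$ from these independent choices:

- Choose a uniform subset $S$ of size $n^{k-1}$. Place a copy $W'$ of $W^{(k-1)}$ on $S\times S$, which passes on its special index.
- Draw each diagonal entry outside $S$ uniformly from $[D_k,2D_k]$.
- Draw each remaining entry above the diagonal uniformly from $[-\nu_k,\nu_k]$.

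All entries of $W^{(k)}$ are at most $2D_k$ in absolute value. Let $p(k,t)$ be the best probability with which $t$ adaptive products with $W^{(k)}$ yield a list of at most $T$ indices containing the special one. By averaging, randomization does not increase $p(k,t)$.

**Lemma 6** (One level per product). *For $2\le k\le T+1$ and $t\ge1$, $p(k,t)\le p(k-1,t-1)+2/n$.*

*Proof.* Fix a deterministic algorithm for $W=W^{(k)}$. We may assume that its first query $q$ is nonzero, and scale it so that $q_j=1=\|q\|_\infty$ for some $j$. The event $j\in S$ has probability $1/n$. Suppose $j\notin S$.

Let $W^0$ be $W$ with its $S\times S$ block set to zero. Define a symmetric matrix $\widetilde W$ by changing only these entries of $W$:

$$\widetilde W_{ij}=\widetilde W_{ji}=W_{ij}-(W'q_S)_i\quad(i\in S),\qquad\widetilde W_{jj}=W_{jj}+q_S^\top W'q_S.$$

Multiplying out gives $\widetilde Wq=W^0q$. Call this vector $y$.

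Given $S$ and $W'$, these changes are fixed shifts of independent uniform variables. The conditional laws of $W$ and $\widetilde W$ are therefore within total variation distance

$$\frac{\|W'q_S\|_1}{2\nu_k}+\frac{|q_S^\top W'q_S|}{D_k}\le\frac2{m^2}\le\frac1n.$$

It remains to simulate the algorithm on $\widetilde W$ using $t-1$ products with $W'$. Sample $S$ and $W^0$, and give up if $j\in S$. The first answer $y$ needs no product.

Write any later query as a multiple of $q$ plus a vector $x$ with $x_j=0$. For $i\ne j$, we have $(\widetilde Wx)_i=(Wx)_i$, and all these entries follow from one product with $W'$. Symmetry supplies the last entry:

$$(\widetilde Wx)_j=y^\top x-\sum_{i\ne j}q_i(\widetilde Wx)_i.$$

The simulator outputs the listed indices that lie in $S$. Its success probability is at least that of the original algorithm minus $2/n$. □

***Proof of Proposition 4.*** Since $p(1,0)=T/n$, Lemma 6 gives $p(T+1,T)\le3T/n=0.3$.

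Let $W=W^{(T+1)}$, with special index $s$. Put $d_j=\sqrt{W_{jj}}\le K$ and $C_{ij}=W_{ij}/(d_id_j)$. An off-diagonal entry created at level $k$ has $|C_{ij}|\le\nu_k/\sqrt{D_k}=m^{-2}$. Hence $\|C-I\|\le1/m$, and $W$ is positive definite.

Take $A=W^{1/2}$ in Eq. (2). Then $BB^\top=C$, $b_s=1$, and $1/K\le b_j\le m^{-6}$ for $j\ne s$. Also $\|\theta^\star\|^2=b^\top C^{-1}b<4$, so the problem lies in $\mathcal P(K)$. One step of gradient descent–ascent gives $h(\theta_2)=(C-I)b$, of norm at most $2/m$.

Suppose that $\theta=A^\top v$ has $\|h(\theta)\|\le1/2$, and put $x=d\cdot v$. Then $\|Cx-b\|\le1/2$, which gives $\|x\|\le2$ and $\|x-b\|\le0.52$. Thus $v_s\ge0.48$, while $|v_j|\le2m^{-6}$ for $j\ne s$.

The initial point has $\|h\|\ge1$. In a successful run, $s$ is therefore the position of the largest entry of one of $v_2,\dots,v_{T+1}$. These positions form a list of at most $T$ indices, so success has probability at most $0.3$ on average over $W$. Some fixed $W$ satisfies the same bound. □

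### A.5 Exact Primal Solves (Propositions 5 and 6)

***Proof of Proposition 5.*** Let $m=K$, and let $\Theta$ be a simplex with ordered vertices $x_0,\dots,x_m$, with $\theta_1=x_0$. For $s\in\{1,\dots,m\}$, define an affine map by

$$\bar g(x_0)=\mathbf 1,\qquad\bar g(x_s)=0,\qquad\bar g(x_j)=\mathbf 1-(m+1)e_j\quad(j\ne0,s).$$

Put $g_s=\bar g_s$, and $g_j=\bar g_j/m$ for $j\ne s$. This problem lies in $\mathcal Q(K)$. The sum $\mathbf 1^\top g$ is zero at $x_s$ and at least $(m-2)/m>0$ at every other vertex. So $\lambda=\mathbf 1$ returns the feasible vertex.

By invariance, we may run the optimizer on $\bar g$. The query $\lambda=0$ returns $x_0$. For $\lambda\ne0$, let $j$ be the first position of its largest entry. If $j\ne s$, then $\lambda^\top\bar g(x_j)<0$, and $x_j$ is the first minimizing vertex. This answer does not depend on $s$.

Fix the random seed, and consider the run in which every query receives such an answer. Its first $T$ queries select at most $T$ positions. For every other $s$, this is the actual run, and $g_s=1$ at all its iterates. Averaging over a uniform $s$ and the seed proves the claim. □

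***Proof of Proposition 6.*** We use an exponential potential on accumulated violations, as in Sinha and Vaze (2024). Put $\tau=\varepsilon/3$. Maintain running peaks $a_j$, initially $|g_j(\theta_1)|$, and totals $Q_j$, initially zero. Each *phase* fixes the probability vector $p_j\propto\exp(\tau Q_j/a_j)$ and repeats:

1. Solve with $\lambda_j=p_j/a_j$, observe $g$, and set $a_j'=\max(a_j,|g_j|)$.
2. Replace $a$ by $a'$. If $\sum_jp_jg_j/a_j'\le\tau$, accept the iterate, set $Q\leftarrow[Q+g]_+$, and end the phase.

Rescaling $g_j$ rescales $a_j$ and $Q_j$ by the same factor, so the method is scale invariant. We analyze it in the units of $\mathcal Q(K)$, where $1/K\le a_j\le1$.

*Length of a phase.* Since the problem is feasible, each solve gives $\sum_jp_jg_j/a_j\le0$ for the peaks used in that solve. At a rejection, using $|g_j|\le1$,

$$\tau<\sum_jp_jg_j\Big(\frac1{a_j'}-\frac1{a_j}\Big)\le\sum_jp_j\Big(\frac1{a_j}-\frac1{a_j'}\Big).$$

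The quantity $\sum_jp_j/a_j\in[1,K]$ thus falls by more than $\tau$. A phase takes at most $K/\tau$ solves.

*Number of phases.* Let $\Psi=\sum_j\exp(\tau Q_j/a_j)$ at the start of a phase. The totals are nonnegative and the peaks only grow. Since $e^x\le1+x+x^2$ for $|x|\le1$, the next value satisfies

$$\Psi'\le m+\Psi\sum_jp_je^{\tau g_j/a_j'}\le m+(1+2\tau^2)\Psi.$$

After $N$ phases, $\Psi\le m(N+1)e^{2\tau^2N}$. The average $\bar\theta$ of the accepted iterates therefore has

$$g_j(\bar\theta)\le\frac{Q_j}N\le\frac{Q_j}{Na_j}\le2\tau+\frac{\log(m(N+1))}{\tau N}.$$

This is at most $\varepsilon$ for some $N=O(\varepsilon^{-2}\log(m/\varepsilon))$, which gives the stated number of solves. □
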